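# A quasi-polynomial approximation scheme for max-plus pruning on the special unitary group, and a nearly matching conditional lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In max-plus methods for quantum gate synthesis, the importance of a basis function is the maximum over $SU(n)$ of a minimum of $m$ affine functions of a special form. We show that it can be approximated to any fixed additive accuracy $\varepsilon$ in time $m^{O_\varepsilon(\log m)}$ times a polynomial in the input size. Under the Exponential Time Hypothesis, and for small enough $\varepsilon$, the exponent is optimal up to a power of $\log\log m$. We also show that approximation within $n^{-10}$ is NP-hard. Hence, unless P = NP, no relaxation that can be built and solved in polynomial time is exact for all $n$.

## 1. Introduction

**1.1. Main results.** This paper concerns the complexity of computing

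$$\delta:=\max_{X\in SU(n)}\phi(X),\qquad \phi(X):=\min_{1\le i\le m}\ \langle P_i-P_0,X\rangle+c_i-c_0. \tag{1}$$

The data are matrices $P_0,\dots,P_m\in SU(n)$ and real numbers $c_0,\dots,c_m$, with $m\ge2$, and $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$. In statements about algorithms, the data have rational real and imaginary parts, and $N$ is their total bit length.

Let $B(n)$ be the unit ball of the operator norm. Gaubert, Qu and Sridharan [GQS16] proved that the convex program

$$\bar\delta:=\max_{X\in B(n)}\phi(X) \tag{2}$$

always has a unitary solution. This leaves the constraint $\det X=1$, and their paper closes by observing that no exact convex relaxation of (1) is known in general. We determine what this one constraint costs.

* For every fixed $\varepsilon>0$, a deterministic algorithm finds $\delta'$ with $\delta\le\delta'\le\delta+\varepsilon$ in time $N^{O(1)}m^{C_\varepsilon\log m}$ (Theorem 2.1).
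* Approximating $\delta$ within $n^{-10}$ is NP-hard (Theorem 3.1).
* There are constants $\varepsilon_0,B>0$ such that, under the Exponential Time Hypothesis, $\delta$ cannot be approximated within $\varepsilon_0$ in deterministic time $N^{\log N/(\log\log N)^B}$ (Theorem 3.1).

The Exponential Time Hypothesis (ETH) asserts that, for some $c>0$, 3SAT with $d$ variables cannot be solved in deterministic time $O(2^{cd})$. All errors above are absolute, whereas an affine piece of $\phi$ can vary by as much as $4n$ on $SU(n)$.

**1.2. Motivation from optimal control.** McEneaney's method [McE07] represents the value function of a switched control problem as a minimum of basis functions. Their number grows geometrically with the horizon, so most of them must be discarded along the way. This pruning dominates the running time in the experiments of [GMQ11].

In the application to gate synthesis by Sridharan, McEneaney, Gu and James [SMGJ14], the state space is $SU(n)$ and the basis functions are $X\mapsto\langle P_i,X\rangle+c_i$. The number $\delta$ is the *importance metric* of the function with index $0$. Its positive part is the uniform error made by discarding that function. Any upper bound on $\delta$ gives a safe pruning rule, and the bound used in [SMGJ14] is $\bar\delta$.

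The error $\bar\delta-\delta$ is bounded, but it need not tend to zero with $n$, even if $B(n)$ is replaced by the convex hull of $SU(n)$ (Example 2.1). Theorem 2.1 gives safe rules of arbitrary accuracy, with a polynomial dependence on the dimension.

**1.3. Discussion of the results.** The closest earlier result is that of [GQS16]. For rotations, Saunderson, Parrilo and Willsky [SPW15] described the convex hull of $SO(n)$, and Ramachandran, Shu and Wang [RSW23] obtained exact relaxations for one linear constraint and for constraints on the strictly upper triangular entries. Song and Xia [SX23] gave exactness conditions for linear programs on Stiefel manifolds, and noted that such programs are NP-hard in general. Hardness for general linear constraints does not settle (1), whose special form makes it easy over $U(n)$.

Under ETH, approximating (1) to a small fixed accuracy is neither polynomial-time solvable nor NP-hard. The same quasi-polynomial behaviour is known for approximate Nash equilibria [LMM03, Rub16] and for free games [AIM14].

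The algorithm has three ingredients.

1. A quantitative form of the theorem of [GQS16] shows that (1) has an $\varepsilon$-optimal solution within Frobenius distance $O(\varepsilon^{-1/2})$ of a unitary matrix computed from (2). The bound depends on neither $n$ nor $m$ (Proposition 2.1). This is where the common matrix $P_0$ is used.
2. Near that matrix, the problem reduces to systems of quadratic inequalities. A tree search finds a solution of their semidefinite relaxation with small covariance (Lemma 2.3). This step draws on the energy decrement argument of [FK99], on subspace enumeration [Kol11], and on the idea of reducing correlations before rounding [BRS11].
3. That solution is rounded with random signs, in the tradition of [NRT99]. Sampling with its own covariance may fail, because the gradients can have Frobenius norm of order $\sqrt n$. We first redistribute the variances of the matrix entries, keeping the expected square of the matrix unchanged (Lemma 2.5).

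For the lower bounds, we use the determinant to simulate the maximization of a norm over a polytope, a classical hard problem [BGKL90]. We then test about $\sqrt d$ clauses of a formula with $d$ variables at a time, a scale familiar from [AIM14].

The constant $C_\varepsilon$ given by our proof is very large, and we do not claim that the algorithm is practical. We do not treat the analogous problem on $SO(n)$.

**1.4. Summary of notation.** The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. The Euclidean norm of a vector is $|\cdot|$. For a matrix $X$, we put $\operatorname{Re}X=(X+X^*)/2$ and $\operatorname{Im}X=(X-X^*)/(2\mathrm i)$. The positive part of a Hermitian matrix $A$ is $A_+$, and $\preceq$ is the semidefinite order.

After a left translation we may assume that $P_0=I$ and $c_0=0$. Since $\|P_i-I\|\le2$,

$$|\phi(X)-\phi(Y)|\le2\|X-Y\|_1. \tag{3}$$

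Convex programs [GLS88], spectral decompositions and elementary functions are computed in polynomial time to inverse polynomial accuracy, which suffices throughout.

A matrix $P\in SU(n)$ can likewise be approximated by a rational element of $SU(n)$. To do so, choose a rational $z$ of modulus one such that the spectrum of $zP$ is at distance at least $1/n$ from $-1$. Round the Cayley transform of $zP$ to a rational Hermitian matrix, transform back, and divide by $z$. Finally, divide the first column by the determinant.

## 2. Approximating the importance metric

The goal of this section is Theorem 2.1. We first measure the gain obtained by replacing a contraction with a suitable unitary matrix. For $M\in B(n)$, define

$$C=\big(I-(\operatorname{Im}M)^2\big)^{1/2},\qquad U(M)=-C+\mathrm i\operatorname{Im}M,\qquad D(M)=M-U(M)=\operatorname{Re}M+C.$$

**Lemma 2.1.** *The matrix $U=U(M)$ is unitary, $\operatorname{Re}U\preceq0$, and $D=D(M)\succeq0$. For every unitary $P$,*

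$$\langle P-I,U-M\rangle=\tfrac12\|(P-I)D^{1/2}\|_2^2. \tag{4}$$

*Moreover, with $e=n-\|M\|_2^2$,*

$$\operatorname{tr}D\ge e/2,\qquad \|D\|_2\le\sqrt e+2\|(\operatorname{Re}M)_+\|_2. \tag{5}$$

*Proof.* The matrix $U$ is unitary because $C$ commutes with $\operatorname{Im}M$, and $\operatorname{Re}U=-C$. Put $A=\operatorname{Re}M$. Then

$$A^2+(\operatorname{Im}M)^2=\tfrac12(M^*M+MM^*)\preceq I.$$

The square root is operator monotone, so $|A|:=(A^2)^{1/2}\preceq C$. Hence $D\succeq0$. Identity (4) follows from $(P-I)^*(P-I)=2\operatorname{Re}(I-P)$.

The first inequality in (5) follows from $\|M\|_2^2=\|U+D\|_2^2\ge n-2\operatorname{tr}D$. For the second, write $D=(C-|A|)+2A_+$ and observe that

$$\|C-|A|\|_2^2\le\operatorname{tr}\big((C-|A|)(C+|A|)\big)=\operatorname{tr}(C^2-A^2)=e.\qquad\square$$

Identity (4) gives $\phi(U(M))\ge\phi(M)$, which recovers the theorem of [GQS16]. A unitary matrix can be brought into $SU(n)$ by a factor $e^{\mathrm i\alpha/n}$ with $|\alpha|\le\pi$. This moves it by at most $|\alpha|$ in trace norm, so (3) gives

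$$\bar\delta-2\pi\le\delta\le\bar\delta. \tag{6}$$

When $D$ has large trace, the gain (4) pays for almost all of the correction to the determinant.

**Lemma 2.2.** *Let $M\in B(n)$ and suppose that $T=\operatorname{tr}D(M)>0$. There is $X\in SU(n)$ such that*

$$\|X-U(M)\|_2\le\pi,\qquad \phi(X)\ge\phi(M)-\frac{\pi^2}{2T}.$$

*Proof.* Write $U=U(M)$ and $D=D(M)$. Choose $|\alpha|\le\pi$ so that $X=Ue^{\mathrm i\alpha D/T}$ has determinant one. Then $\|X-U\|_2\le\pi\|D\|_2/T\le\pi$.

By diagonalizing $D$, we can write $e^{\mathrm i\alpha D/T}-I=ED^{1/2}$ with $\|E\|_2^2\le\pi^2/T$. Let $P$ be unitary and put $\sigma=\|(P-I)D^{1/2}\|_2$. By (4),

$$\langle P-I,X-M\rangle=\frac{\sigma^2}2+\langle(P-I)D^{1/2},UE\rangle\ge\frac{\sigma^2}2-\frac{\pi\sigma}{\sqrt T}\ge-\frac{\pi^2}{2T}.\qquad\square$$

**Proposition 2.1.** *Let $0<\varepsilon\le1$, and let $U_0$ be unitary with $\operatorname{Re}U_0\preceq0$ and $\phi(U_0)\ge\delta-\varepsilon$. There is $X\in SU(n)$ such that*

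$$\phi(X)\ge\delta-2\varepsilon,\qquad \|X-U_0\|_2\le21/\sqrt\varepsilon.$$

*Proof.* Let $X_1$ be an optimal solution of (1). Put $r=\|X_1-U_0\|_2$ and $r_0=\pi\sqrt{2/\varepsilon}$. If $r^2\le2r_0^2$, take $X=X_1$.

Otherwise, let $s=r_0^2/r^2<1/2$ and $M=(1-s)U_0+sX_1$. Concavity gives $\phi(M)\ge\delta-\varepsilon$. Also,

$$n-\|M\|_2^2=s(1-s)r^2\in[r_0^2/2,\ r_0^2].$$

The distance from a Hermitian matrix $A$ to the negative semidefinite cone is $\|A_+\|_2$. Therefore

$$\|(\operatorname{Re}M)_+\|_2\le\|M-U_0\|_2=sr\le r_0.$$

By (5), $\operatorname{tr}D(M)\ge r_0^2/4=\pi^2/(2\varepsilon)$ and $\|D(M)\|_2\le3r_0$. The matrix $X$ of Lemma 2.2 thus satisfies $\phi(X)\ge\delta-2\varepsilon$ and

$$\|X-U_0\|_2\le\pi+3r_0+r_0\le21/\sqrt\varepsilon.\qquad\square$$

The ball in Proposition 2.1 still has dimension of order $n^2$. We explore it with the following general procedure.

Let $F$ be a polynomial map of degree at most two from a Euclidean space to a space of Hermitian matrices, and let $0<\kappa\le1\le L$. Call a random vector $x$ a *$\kappa$-flat solution* if

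$$\mathbb E|x|^2\le L,\qquad \mathbb EF(x)\preceq\kappa I,\qquad \operatorname{Cov}(x)\preceq\kappa I.$$

These conditions involve only the first two moments of $x$.

**Lemma 2.3.** *There is a deterministic algorithm that either returns the first two moments of a $\kappa$-flat solution or reports failure. Its running time is $2^{O(L/\kappa)}$ times a polynomial in the size of the data. It does not fail if some $x_0$ satisfies $|x_0|^2\le L$ and $F(x_0)\preceq0$.*

*Proof.* The moments $(\mathbb Ex,\mathbb Exx^\top)$ of random vectors with $\mathbb E|x|^2\le L$ form the convex body

$$\Omega=\{(\mu,S):S\succeq\mu\mu^\top,\ \operatorname{tr}S\le L\}.$$

For a point $a$, put $F_a(x)=\operatorname{diag}\big(F(x),(x-a)(x-a)^\top\big)$. Its expectation is an affine function on $\Omega$. By the minimax theorem,

$$\min_\Omega\lambda_{\max}(\mathbb EF_a)=\max_{\rho\succeq0,\ \operatorname{tr}\rho=1}\ \min_\Omega\ \langle\rho,\mathbb EF_a\rangle.$$

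Both sides are convex programs over explicit bodies with known inner and outer radii. Solving them approximately, we obtain in polynomial time one of the following:

* moments with $\mathbb EF_a\preceq\kappa I$;
* a matrix $\rho$ for which the inner minimum is at least $3\kappa/4$.

In the first case we stop, since $\operatorname{Cov}(x)\preceq\mathbb E(x-a)(x-a)^\top$.

In the second case, diagonalize the second diagonal block of $\rho$ as $\sum_j\sigma_je_je_j^\top$, where $\sigma_1\ge\sigma_2\ge\dots\ge0$ and $\sum_j\sigma_j\le1$. Put $h=\sqrt{\kappa/32}$. The *children of $a$ of weight $p\ge1$* are the points

$$a+\sum_{j\le p}z_je_j,\qquad z\in h\mathbb Z^p,\quad |z|\le4h\sqrt p.$$

The integer vector $z/h$ has $\ell^1$ norm at most $4p$, so there are at most $2^p\binom{5p}{p}\le2^{6p}$ such children. Starting from $a=0$, explore all paths of total weight at most $3L/\kappa$. There are at most $2^{7w}$ paths of total weight $w$, which gives the running time.

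Suppose that $x_0$ exists and that the second case occurs at $a$. Put $y=x_0-a$ and $y_j=\langle y,e_j\rangle$. Testing $\rho$ on the constant vector $x_0$ gives $\sum_j\sigma_jy_j^2\ge3\kappa/4$. Since $\sum_pp(\sigma_p-\sigma_{p+1})\le1$, summation by parts gives a $p$ for which $y'=(y_1,\dots,y_p)$ satisfies $|y'|^2\ge3p\kappa/4$. In particular, $|y'|\ge4h\sqrt p$.

Rescale $y'$ to length $4h\sqrt p$ and round its coordinates toward zero in $h\mathbb Z$. The resulting $z$ satisfies $|y'-z|\le|y'|-3h\sqrt p$. The corresponding child $a'$ therefore has

$$|x_0-a|^2-|x_0-a'|^2=|y'|^2-|y'-z|^2\ge15h^2p=\tfrac{15}{32}p\kappa.$$

Allowing for numerical errors, the decrease is at least $p\kappa/3$. As $|x_0|^2\le L$, a path made of such children never exceeds total weight $3L/\kappa$. It must therefore reach a node where the first case occurs. $\square$

We now construct the quadratic systems. Fix $R\ge1$ and $0<\gamma\le1$. Let $t\in\mathbb R$, and let

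$$\psi(V)=\min_{1\le i\le m}\langle A_i,V\rangle+c_i,\qquad \|A_i\|\le2.$$

Let $\mathcal H$ consist of the $\lceil2R^2/\gamma\rceil$ largest powers of $1/2$ not exceeding $\gamma/R^2$. A *pattern* consists of:

* a number $\eta\in\mathcal H$;
* integers $k$ and $\ell$ with $0\le k\le R^2/\eta^2$ and $|\ell|\le n$;
* angles $\theta_1,\dots,\theta_k\in(\gamma/k)\mathbb Z$ with $\eta\sum_j|\theta_j|\le\gamma$.

There are $O_{R,\gamma}(n)$ patterns. Given one, put $\lambda_j=e^{\mathrm i\theta_j}-1$. For $x=(H,v_1,\dots,v_k)$, with $H$ Hermitian and $v_j\in\mathbb C^n$, let

$$Q(x)=I+\mathrm iH-\tfrac12H^2+\sum_j\lambda_jv_jv_j^*.$$

The system attached to the pattern is

$$\begin{gathered}
\langle A_i,Q(x)\rangle+c_i\ge t-4\gamma\quad(1\le i\le m),\qquad
\Big|\operatorname{tr}H+\sum_j\theta_j-2\pi\ell\Big|\le\gamma,\\
H^2\preceq\eta^2I,\qquad \operatorname{tr}H^2\le R^2,\qquad (v_j^*v_l)_{j,l}=I_k.
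\end{gathered} \tag{7}$$

Write the absolute value constraint and each real equation as two inequalities. Then (7) takes the form $F(x)\preceq0$, with $F$ block diagonal of degree at most two. Every solution satisfies $|x|^2=\|H\|_2^2+\sum_j|v_j|^2\le L:=R^2+k$.

**Lemma 2.4.** *Suppose that $K$ is Hermitian, $\|K\|\le\pi$, $\|K\|_2\le R$, $e^{\mathrm iK}\in SU(n)$ and $\psi(e^{\mathrm iK})\ge t$. Then (7) has a solution for some pattern.*

*Proof.* Let $\alpha_1,\dots,\alpha_n$ be the eigenvalues of $K$. Summing geometric series gives

$$\sum_{\eta\in\mathcal H}\ \eta\sum_{|\alpha_j|>\eta}|\alpha_j|\le2\sum_j\alpha_j^2\le2R^2.$$

Hence some $\eta\in\mathcal H$ satisfies $\eta\sum_{|\alpha_j|>\eta}|\alpha_j|\le\gamma$. Number the eigenvalues of modulus greater than $\eta$ as $\alpha_1,\dots,\alpha_k$, so that $k\le R^2/\eta^2$. Let $v_1,\dots,v_k$ be corresponding orthonormal eigenvectors.

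Obtain $\theta_j$ by rounding $\alpha_j$ toward zero in $(\gamma/k)\mathbb Z$. Put $H=K-\sum_{j\le k}\alpha_jv_jv_j^*$ and $\ell=\operatorname{tr}K/(2\pi)\in\mathbb Z$. All conditions in (7) except the first are immediate. Since $Hv_j=0$,

$$\|e^{\mathrm iK}-Q(x)\|_1\le\sum_{j\le k}|\alpha_j-\theta_j|+\tfrac16\operatorname{tr}|H|^3\le\gamma+\tfrac16\eta R^2\le2\gamma.$$

This gives the first condition. $\square$

For the converse we use two standard inequalities. If $\xi$ is a vector of independent uniform signs, $b$ is a real vector and $S$ is a real matrix, then

$$\mathbb P(|b^\top\xi|>u)\le2e^{-u^2/(2|b|^2)},\qquad
\mathbb P(|\xi^\top S\xi-\operatorname{tr}S|>u)\le2e^{-c_*\min(u^2/\|S\|_2^2,\ u/\|S\|)},$$

where $c_*>0$ is absolute. These are the inequalities of Hoeffding and of Hanson and Wright; see [RV13] for the latter.

**Lemma 2.5.** *There is $c>0$, depending only on $R$ and $\gamma$, with the following property. If $\kappa\le(c/\log m)^2$ and (7) has a $\kappa$-flat solution for some pattern, then some $V\in SU(n)$ satisfies $\psi(V)\ge t-54\gamma$.*

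*Proof.* All implicit constants in this proof depend only on $R$ and $\gamma$. Choose $\beta\in(0,\gamma]$, depending only on these two numbers, with the following property. Whenever the Gram matrix of $k$ vectors $w_j$ is entrywise within $4\beta$ of $I_k$, there are orthonormal vectors $u_j$ with

$$\sum_j|\lambda_j|\,\|u_ju_j^*-w_jw_j^*\|_1\le\gamma. \tag{8}$$

Such a $\beta$ exists because $k$ is bounded: multiply the matrix with columns $w_j$ by the inverse square root of its Gram matrix. Take $c$ small enough that $\kappa\le\min(\beta,\eta^2)$, and put $\tau=\sqrt\kappa$.

Let $x=(H,v)$ be the flat solution, where $v=(v_1,\dots,v_k)$.

*Step 1: redistributing the variances.* Put $\mu=\mathbb EH$ and $Z=\mathbb E(H-\mu)^2$. Work in an orthonormal basis in which $Z=\operatorname{diag}(z_1,\dots,z_n)$. The numbers $s_{pq}=\mathbb E|(H-\mu)_{pq}|^2$ form a symmetric matrix with row sums $z_p$. The covariance bound gives $s_{pq}\le\kappa$.

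Let $J=\{p:z_p>\tau\}$, so that $|J|\le L/\tau$. For $p\notin J$, put $z'_p=\sum_{q\notin J}s_{pq}\le\tau$, and let $z'=\sum_{p\notin J}z'_p$. With the convention $0/0=0$, define

$$s'_{pq}=\begin{cases}z'_pz'_q/z'&\text{if }p,q\notin J,\\ s_{pq}&\text{otherwise.}\end{cases}$$

This symmetric matrix still has row sums $z_p$, and its entries are at most $\tau$. Every row and column of a matrix $A$ has norm at most $\|A\|$. Consequently,

$$\sum_{p,q}|A_{pq}|^2s'_{pq}\le2|J|\kappa\|A\|^2+\tau\sum_{p\notin J}\frac{z'_p}{z'}\|A\|^2\le(2L+1)\tau\|A\|^2. \tag{9}$$

Let $G$ be the real symmetric matrix with entries $\pm\sqrt{s'_{pq}}$, the signs being uniform and independent for $p\le q$. Then $\mathbb EG=0$ and $\mathbb EG^2=Z$. Thus $\hat H=\mu+G$ satisfies $\mathbb E\hat H=\mathbb EH$ and $\mathbb E\hat H^2=\mathbb EH^2$.

Independently of $G$, construct $\hat v$ with the same mean and covariance as $v$, using independent signs along the eigenvectors of its real covariance matrix. Put $\hat x=(\hat H,\hat v)$. No polynomial in (7) contains a product of $H$ and $v$, so $\mathbb EF(\hat x)=\mathbb EF(x)$.

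*Step 2: concentration.* By construction, $\hat x=\mathbb Ex+y$ with $y=\sum_a\xi_a\sqrt{\sigma_a}\,e_a$. Here the $\xi_a$ are independent signs, the $e_a$ are orthonormal, $\sigma_a\le2\tau$ and $\sum_a\sigma_a\le L$.

Let $f$ be one of the $m+1+2k^2$ polynomials

$$\langle A_i,Q(x)\rangle,\qquad \operatorname{tr}H,\qquad \operatorname{Re}v_j^*v_l,\qquad \operatorname{Im}v_j^*v_l.$$

Write $f(\hat x)=f(\mathbb Ex)+f_1(y)+f_2(y)$, with $f_1$ linear and $f_2$ quadratic. We have $|f_2(y)|\le4|y|^2$. As a quadratic form in the signs, $f_2$ therefore has operator norm at most $8\tau$ and squared Frobenius norm at most $32L\tau$.

The form $f_1$ has two parts. One is $\langle A_i,\mathrm iG\rangle$, $\operatorname{tr}G$ or zero, and has variance $O(\tau)$ by (9). The other is the cross term of $f_2$ between $\mathbb Ex$ and $y$. It is a linear form in $y$ of norm at most $8\sqrt L$, so it too has variance $O(\tau)$.

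The two concentration inequalities now give

$$\mathbb P\big(|f(\hat x)-\mathbb Ef(\hat x)|>\beta\big)\le4e^{-c'/\tau}$$

for some $c'=c'(R,\gamma)>0$. Since $\tau\le c/\log m$, a small enough $c$ ensures that all these deviations are at most $\beta$ with probability at least $3/4$. On that event,

$$\psi(Q(\hat x))\ge t-6\gamma,\qquad \Big|\operatorname{tr}\hat H+\sum_j\theta_j-2\pi\ell\Big|\le3\gamma, \tag{10}$$

and (8) holds with $w_j=\hat v_j$ for some orthonormal $u_j$.

*Step 3: higher-order terms.* We have $\mu^2+Z=\mathbb E\hat H^2\preceq2\eta^2I$ and $\mathbb E\operatorname{tr}\hat H^2\le2R^2$. A product $G_{pq}G_{qr}G_{rs}G_{sp}$ has zero expectation unless $p=r$ or $q=s$. Hence $\mathbb E\operatorname{tr}G^4\le2\operatorname{tr}Z^2$, and

$$\mathbb E\operatorname{tr}\hat H^4\le8(\operatorname{tr}\mu^4+2\operatorname{tr}Z^2)\le64\eta^2R^2.$$

The Cauchy–Schwarz inequality gives $\mathbb E\operatorname{tr}|\hat H|^3\le8\sqrt2\,\eta R^2\le12\gamma$. By the independence of $\hat H$ and $\hat v$,

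$$\mathbb E\big(|\hat H\hat v_j|\,|\hat v_j|\big)\le\sqrt2\,\eta\,\mathbb E|\hat v_j|^2\le3\eta.$$

Since $\eta\sum_j|\theta_j|\le\gamma$, the random variable

$$Y=\tfrac16\operatorname{tr}|\hat H|^3+\sum_j|\theta_j|\,|\hat H\hat v_j|\,|\hat v_j|$$

has mean at most $5\gamma$. Thus $Y\le20\gamma$ with probability at least $3/4$.

*Step 4: the matrix.* Fix an outcome in both events. The matrix

$$V_0=e^{\mathrm i\hat H}\Big(I+\sum_j\lambda_ju_ju_j^*\Big)$$

is unitary, and

$$V_0-Q(\hat x)=\big(e^{\mathrm i\hat H}-I-\mathrm i\hat H+\tfrac12\hat H^2\big)+(e^{\mathrm i\hat H}-I)\sum_j\lambda_j\hat v_j\hat v_j^*+e^{\mathrm i\hat H}\sum_j\lambda_j(u_ju_j^*-\hat v_j\hat v_j^*).$$

Therefore $\|V_0-Q(\hat x)\|_1\le Y+\gamma\le21\gamma$. By (10), $\det V_0=e^{\mathrm i\alpha}$ with $|\alpha|\le3\gamma$. The matrix $V=e^{-\mathrm i\alpha/n}V_0$ belongs to $SU(n)$ and satisfies $\|V-Q(\hat x)\|_1\le24\gamma$. Hence $\psi(V)\ge t-6\gamma-48\gamma$. $\square$

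**Theorem 2.1.** *For every $\varepsilon>0$ there are a constant $C_\varepsilon$ and a deterministic algorithm that, given an instance of (1), returns $\delta'$ with*

$$\delta\le\delta'\le\delta+\varepsilon$$

*in time $N^{O(1)}m^{C_\varepsilon\log m}$. The exponent of $N$ is an absolute constant.*

*Proof.* It suffices to obtain accuracy $4\varepsilon$ for rational $\varepsilon\le1$. Compute $M\in B(n)$ with $\phi(M)\ge\bar\delta-\varepsilon$. By Lemma 2.1, Proposition 2.1 applies to $U_0=U(M)$. Let $X$ be the matrix it provides.

Correct the determinant of $U_0$ by a scalar and round, to obtain a rational $W\in SU(n)$ with $\|W-U_0\|_2\le4$. Then $W^*X=e^{\mathrm iK}$ for a Hermitian $K$ with $\|K\|\le\pi$ and

$$\|K\|_2\le\tfrac\pi2\|X-W\|_2\le R:=\lceil40/\sqrt\varepsilon\rceil.$$

Take $A_i=W^*(P_i-I)$, so that $\psi(V)=\phi(WV)$. Put $\gamma=\varepsilon/54$, and choose $\kappa$ within a constant factor of the bound in Lemma 2.5.

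For every $t\in\phi(M)+\varepsilon\mathbb Z$ in the interval $[\phi(M)-10,\phi(M)+1]$, and for every pattern, run the algorithm of Lemma 2.3 on (7). Accept $t$ if it succeeds for some pattern.

By (6), one of the tested values lies in $[\delta-3\varepsilon,\delta-2\varepsilon]$. Since $\psi(e^{\mathrm iK})\ge\delta-2\varepsilon$, Lemmas 2.3 and 2.4 show that this value is accepted. By Lemma 2.5, every accepted value is at most $\delta+\varepsilon$. If $t$ is the largest accepted value, then $\delta'=t+3\varepsilon$ lies in $[\delta,\delta+4\varepsilon]$.

There are $O_\varepsilon(n)$ searches, and each has $L/\kappa=O_\varepsilon(\log^2m)$. This gives the running time. $\square$

The proof of Lemma 2.5 is a sampling procedure that succeeds with probability at least $1/2$. With randomization, one therefore also obtains a nearly optimal matrix.

**Example 2.1.** Replacing $SU(n)$ by a convex superset cannot give arbitrary accuracy, even when $m=2$. Let $4\mid n$, $P_0=I$, $P_1=\mathrm iI$ and $P_2=-\mathrm iI$. Write $\operatorname{tr}(-X)=n-a+\mathrm ib$. For suitable $c_1,c_2$,

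$$\phi(X)=-a-|b-\pi|.$$

At the midpoint of $-I$ and $-e^{2\pi\mathrm i/n}I$, this function is $-O(1/n)$. On the other hand, $|\theta-\sin\theta|\le\frac\pi2(1-\cos\theta)$ for $|\theta|\le\pi$. Applying this to the eigenvalues of $-X\in SU(n)$ shows that $b$ is within $\pi a/2$ of $2\pi\mathbb Z$. Hence $|b-\pi|\ge\max(0,\pi-\pi a/2)$, and $\delta\le-2$.

## 3. Lower bounds

We pass through a norm maximization problem. A *test system* is a finite list of inequalities $\langle\Gamma_j,H\rangle\le t_j$ with rational data, where the $\Gamma_j$ are Hermitian $n\times n$ matrices and $\|\Gamma_j\|\le1$. The unknown $H$ is Hermitian and traceless. Call the system

* *positive* if it has a solution with $\|H\|_2=1$;
* *$\gamma$-negative* if every $H$ with $\|H\|_2\ge1-\gamma$ violates some inequality by more than $\gamma$.

**Proposition 3.1.** *Let $8\mid n$, and let $\gamma\in(0,1]$ be rational. From a test system one can construct, in polynomial time, an instance of (1) with the same $n$, such that any approximation of $\delta$ within $10^{-6}\gamma^3$ distinguishes positive systems from $\gamma$-negative ones.*

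*Proof.* Put $\rho=\gamma/50$, $s=1/\sqrt2$ and $\omega=-s-\mathrm is$. Since $\omega^8=1$, the substitution $X=\omega V$ preserves $SU(n)$. For $Q\in SU(n)$, the matrix $P=\omega Q^*$ belongs to $SU(n)$, and

$$\langle P-I,X-\omega I\rangle=\operatorname{Re}\operatorname{tr}\big((Q-\omega I)(V-I)\big). \tag{11}$$

So the right side of (11), plus any constant, may be used as an affine piece of $\phi$.

Write $\operatorname{tr}V=n-\rho^2/2-a+\mathrm ib$. The choices $Q=-I$, $Q=(s-\mathrm is)I$ and $Q=-\mathrm iI$, with suitable constants, give the pieces

$$f_1=(1-s)a-sb,\qquad f_2=-2sa,\qquad f_3=-sa+(1-s)b.$$

For each test, the intermediate value theorem gives $u_j\in[-1/4,1/4]$ with $\operatorname{tr}\arcsin(\Gamma_j/4+u_jI)=0$. Put

$$Q_j=\exp\big(\mathrm i\arcsin(\Gamma_j/4+u_jI)\big)\in SU(n),$$

and add the piece

$$g_j=\operatorname{Re}\operatorname{tr}\big((Q_j-\omega I)(V-I)\big)+\rho t_j/4+\rho^2.$$

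We have $\operatorname{Im}Q_j=\Gamma_j/4+u_jI$. If $V=e^{\mathrm iH}$ with $H$ Hermitian and traceless, then $\|V-I-\mathrm iH\|_1\le\|H\|_2^2/2$, and hence

$$\Big|g_j-\tfrac14\big(\rho t_j-\langle\Gamma_j,H\rangle\big)-\rho^2\Big|\le\|H\|_2^2. \tag{12}$$

Suppose that the system is positive. Take $V=e^{\mathrm iH}$, where $H$ is $\rho$ times a solution of norm one. Then $g_j\ge0$, $|a|\le\rho^4/24$ and $|b|\le\rho^3/6$. Thus $\delta\ge-\rho^3$.

Conversely, suppose that all pieces are at least $-2\rho^3$ at some $V\in SU(n)$. Write $V=e^{\mathrm iH}$ with $\|H\|\le\pi$. We always have $a\ge-\rho^2/2$, and the bound on $f_2$ gives $a\le\rho^2$. The bounds on $f_1$ and $f_3$ then give $|b|\le2\rho^2$. Since $2\theta^2/\pi^2\le1-\cos\theta\le\theta^2/2$ for $|\theta|\le\pi$,

$$\rho^2+2a\le\|H\|_2^2\le\tfrac{\pi^2}2(\rho^2/2+a)\le9\rho^2.$$

It follows that $|\operatorname{tr}H-b|\le\|H\|_2^3/6\le\frac92\rho^3$. The determinant constraint says that $\operatorname{tr}H\in2\pi\mathbb Z$. Therefore $\operatorname{tr}H=0$ and $|b|\le\frac92\rho^3$.

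The bound on $f_1$ now gives $a\ge-18\rho^3$. Together with (12), this yields

$$\|H/\rho\|_2\ge1-36\rho\ge1-\gamma,\qquad \langle\Gamma_j,H/\rho\rangle\le t_j+41\rho\le t_j+\gamma.$$

So a $\gamma$-negative system has $\delta<-2\rho^3$.

Finally, compute the $u_j$ by bisection. Replace the matrices by rational elements of $SU(n)$ within $\rho^3/(20n)$ in operator norm, and the constants by rationals within $\rho^3/20$. This changes $\delta$ by at most $\rho^3/10$. Since $10^{-6}\gamma^3<\rho^3/4$, the two cases remain distinguishable. $\square$

The next lemma lets us measure the Frobenius distance to a box in dimension $n^2$, up to a constant factor, with only $2^{O(n\log n)}$ tests.

Let $\mathcal S$ consist of the real $n\times n$ matrices with entries in $n^{-2}\mathbb Z$, at most one nonzero entry in each column, and rows of norm at most one, together with their transposes. This family can be listed in time $2^{O(n\log n)}$. Its members have operator norm at most one, because either their rows or their columns have disjoint supports.

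**Lemma 3.1.** *Let $n\ge8$. For every real $n\times n$ matrix $E$, there is $\Gamma\in\mathcal S$ such that $\langle\Gamma,E\rangle\ge\|E\|_2/3$, and $\Gamma_{jk}E_{jk}>0$ whenever $\Gamma_{jk}\ne0$.*

*Proof.* Assign each column $k$ to a row $f(k)$ so as to maximize

$$T=\sum_j\nu_j,\qquad \nu_j=\Big(\sum_{k:f(k)=j}E_{jk}^2\Big)^{1/2}.$$

Put $p_k=E_{f(k)k}^2/\nu_{f(k)}$, with $0/0=0$. Then $\sum_kp_k=T$.

Removing column $k$ from its row decreases $T$ by at most $p_k$. By optimality, $(\nu_j^2+E_{jk}^2)^{1/2}-\nu_j\le p_k$ for $j\ne f(k)$. Hence

$$E_{jk}^2\le2\nu_jp_k+p_k^2,$$

and this also holds for $j=f(k)$. The same construction for $E^\top$ gives numbers $T',\nu'_k,p'_j$ with $E_{jk}^2\le2\nu'_kp'_j+(p'_j)^2$. Since $\min(p_k,p'_j)^2\le p_kp'_j$,

$$\|E\|_2^2\le\sum_{j,k}\big(2\nu_jp_k+2\nu'_kp'_j+p_kp'_j\big)\le5\max(T,T')^2.$$

By symmetry, assume that $T\ge T'$. The matrix with entries $E_{f(k)k}/\nu_{f(k)}$ at the positions $(f(k),k)$, and zeros elsewhere, has inner product $T$ with $E$. Round its entries toward zero in $n^{-2}\mathbb Z$. The result belongs to $\mathcal S$, has the required signs, and has inner product at least $(5^{-1/2}-n^{-3/2})\|E\|_2\ge\|E\|_2/3$ with $E$. $\square$

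We use the following standard consequence of the sparsification lemma [IPZ01], Dinur's PCP theorem with quasi-linear size [Din07], and the reduction to bounded occurrences [PY91].

*There are constants $\alpha,\Delta,q>0$ with the following property. Consider 3-CNF formulas with $d$ variables, each occurring in at most $\Delta$ clauses. Under ETH, no deterministic algorithm running in time $2^{O(d/(\log d)^q)}$ distinguishes the satisfiable formulas from those in which every assignment violates at least $\alpha d$ clauses.*

**Theorem 3.1.** *(i) It is NP-hard to approximate the value of (1) within $n^{-10}$.*

*(ii) There are constants $\varepsilon_0,B>0$ such that, under ETH, no deterministic algorithm approximates the value of (1) within $\varepsilon_0$ in time $N^{\log N/(\log\log N)^B}$.*

*Proof.* Take a 3-CNF formula with $d$ variables, whose clauses are nonempty and involve distinct variables. By adding unused variables, and decreasing $\alpha$ in (ii), we may assume that $d$ is a square. Let $n$ be the least positive multiple of $8$ with $n(n-1)\ge d$. Then $\sqrt d\le n\le10\sqrt d$.

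We describe tests on real matrices. The map

$$Z\longmapsto\tfrac12\big((1+\mathrm i)Z+(1-\mathrm i)Z^\top\big)$$

is a trace-preserving Frobenius isometry from the real matrices onto the Hermitian ones. It increases the operator norm by a factor of at most $\sqrt2$. Our inequalities will have coefficient matrices of operator norm at most $\sqrt3$, so they form a test system after division by $3$. To prove that this system is $\gamma$-negative, we must exclude a matrix $Z$ with $\|Z\|_2\ge1-\gamma$ that satisfies every inequality up to $3\gamma$.

Identify the variables with $d$ off-diagonal positions. Put $w_e=d^{-1/2}$ at these positions and $w_e=0$ elsewhere, and let

$$\mathcal B=\{Z:|Z_e|\le w_e\text{ for all }e\}.$$

The vertices of $\mathcal B$ correspond to truth assignments. They are traceless and have Frobenius norm one. For a clause $C$ whose literals have signs $s_e$, put

$$h_C(Z)=\frac{2-|C|}{\sqrt d}-\sum_{e\in C}s_eZ_e.$$

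At a vertex, $h_C\le0$ if $C$ is satisfied, and $h_C=2/\sqrt d$ otherwise.

Suppose that $\|Z\|_2\ge1-\gamma$ and that the projection $Z^0$ of $Z$ onto $\mathcal B$ satisfies $\|Z-Z^0\|_2\le\sigma$. A vertex $Z^1$ nearest to $Z^0$ has

$$\|Z^1-Z^0\|_2^2=\sum_e(w_e-|Z^0_e|)^2\le1-\|Z^0\|_2^2\le2(\gamma+\sigma).$$

Thus

$$\|Z-Z^1\|_2\le\sigma+\sqrt{2(\gamma+\sigma)}. \tag{13}$$

*Proof of (i).* Use the inequalities $\pm Z_e\le w_e$ and $h_C(Z)\le0$, and take $\gamma=1/(100n^3)$. A satisfiable formula gives a positive system.

Suppose that $\|Z\|_2\ge1-\gamma$ and that all the inequalities hold up to $3\gamma$. Then (13) applies with $\sigma=3\gamma n$ and gives $\|Z-Z^1\|_2\le0.3/n$. A clause violated by $Z^1$ would have

$$h_C(Z)\ge\frac2n-\frac{0.3\sqrt3}n>3\gamma.$$

So $Z^1$ satisfies the formula. An unsatisfiable formula therefore gives a $\gamma$-negative system. Proposition 3.1 proves (i), since $n^{-10}\le10^{-6}\gamma^3$ for all large $n$.

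*Proof of (ii).* Let the formula be as in the statement preceding the theorem. Say that two clauses conflict if they have variables in a common row or a common column. Each clause conflicts with fewer than $6\Delta n$ others. Greedy colouring partitions the clauses into at most $6\Delta n$ classes without conflicts. Each class has at most $n$ clauses.

Use the inequalities

$$\langle\Gamma,Z\rangle\le\sum_e|\Gamma_e|w_e\qquad(\Gamma\in\mathcal S), \tag{14}$$

$$\sum_{C\in S}h_C(Z)\le0\qquad(S\text{ a subset of a colour class}). \tag{15}$$

There are $2^{O(n\log n)}$ of them. Distinct clauses of a class use disjoint rows and columns, so the coefficient matrices in (15) have operator norm at most $\sqrt3$. A satisfiable formula again gives a positive system.

Now suppose that every assignment violates at least $\alpha d$ clauses. Let $\|Z\|_2\ge1-\gamma$, and suppose that (14) and (15) hold up to $3\gamma$. Apply Lemma 3.1 to $E=Z-Z^0$. On the support of the resulting $\Gamma$, we have $Z^0_e=w_e\operatorname{sign}\Gamma_e$. Hence

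$$\tfrac13\|E\|_2\le\langle\Gamma,E\rangle=\langle\Gamma,Z\rangle-\sum_e|\Gamma_e|w_e\le3\gamma.$$

By (13) with $\sigma=9\gamma$, we obtain $\|Z-Z^1\|_2\le14\sqrt\gamma$.

Let $S$ be the set of clauses violated by $Z^1$. Each variable occurs at most $\Delta$ times, so

$$\sum_{C\in S}h_C(Z)\ge2\alpha\sqrt d-\Delta\sqrt d\,\|Z-Z^1\|_2\ge(2\alpha-14\Delta\sqrt\gamma)\sqrt d.$$

Splitting $S$ into colour classes and using (15) bounds the same sum above by $3\gamma\cdot6\Delta n\le180\Delta\gamma\sqrt d$. These bounds are incompatible for a small enough rational $\gamma$ depending only on $\alpha$ and $\Delta$. For that $\gamma$, the system is $\gamma$-negative.

Put $\varepsilon_0=10^{-6}\gamma^3$ and $B=q+2$. By Proposition 3.1, we obtain in time $2^{O(\sqrt d\log d)}$ an instance of (1) with $\log N=O(\sqrt d\log d)$, whose value within $\varepsilon_0$ distinguishes the two kinds of formulas. An algorithm as in (ii) would do so in total time $2^{O(d/(\log d)^q)}$, contradicting ETH. $\square$

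**Remark 3.1.** Part (i) answers, for $SU(n)$ and tractable relaxations, the question raised at the end of [GQS16]. Unless P = NP, no family of relaxations of (1), with or without additional variables, is exact for all $n$ and can be constructed and solved to inverse polynomial accuracy in polynomial time. Under ETH, part (ii) shows that every such family errs by a fixed positive amount on some instances. Both statements require $n$ to grow.

## References

[AIM14] S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. In *Proc. 29th IEEE Conference on Computational Complexity*, 2014.

[BGKL90] H. L. Bodlaender, P. Gritzmann, V. Klee, and J. van Leeuwen. Computational complexity of norm-maximization. *Combinatorica*, 10, 1990.

[BRS11] B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *Proc. 52nd FOCS*, 2011.

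[Din07] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54(3), 2007.

[FK99] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

[GLS88] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[GMQ11] S. Gaubert, W. M. McEneaney, and Z. Qu. Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. In *Proc. 50th IEEE CDC-ECC*, pages 1054–1061, 2011.

[GQS16] S. Gaubert, Z. Qu, and S. Sridharan. Maximizing concave piecewise affine functions on the unitary group. *Optim. Lett.*, 10, 2016.

[IPZ01] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 63, 2001.

[Kol11] A. Kolla. Spectral algorithms for unique games. *Comput. Complexity*, 20, 2011.

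[LMM03] R. J. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. In *Proc. 4th ACM Conference on Electronic Commerce*, 2003.

[McE07] W. M. McEneaney. A curse-of-dimensionality-free numerical method for solution of certain HJB PDEs. *SIAM J. Control Optim.*, 46(4):1239–1276, 2007.

[NRT99] A. Nemirovski, C. Roos, and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Program.*, 86, 1999.

[PY91] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. System Sci.*, 43, 1991.

[RSW23] A. Ramachandran, K. Shu, and A. L. Wang. Hidden convexity, optimization, and algorithms on rotation matrices. arXiv:2304.08596, 2023.

[Rub16] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In *Proc. 57th FOCS*, 2016.

[RV13] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 18, 2013.

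[SMGJ14] S. Sridharan, W. M. McEneaney, M. Gu, and M. R. James. A reduced complexity min-plus solution method to the optimal control of closed quantum systems. *Appl. Math. Optim.*, 2014.

[SPW15] J. Saunderson, P. A. Parrilo, and A. S. Willsky. Semidefinite descriptions of the convex hull of rotation matrices. *SIAM J. Optim.*, 25, 2015.

[SX23] M. Song and Y. Xia. Linear programming on the Stiefel manifold. arXiv:2301.06918, 2023.
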